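\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\oX}{\overline{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ko}{\kappa^{\circ}}
\newcommand{\NB}{\textup{NB}}
\newcommand{\dK}{d_{\textup{K}}}

\begin{document}

\title{Uniformly Efficient Moment Estimators based on the Negative-binomial Stein Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Stein-type moment estimators of Nik and Wei\ss\ for the negative-binomial distribution are asymptotically normal at each fixed parameter value, with a variance that depends on a weight function. We determine the optimal weight function explicitly and combine it with a pilot estimator built from harmonic numbers. The resulting closed-form estimator of the dispersion parameter, standardized by the Cram\'er--Rao variance, is within Kolmogorov distance $C/\sqrt{n\,\PP(X\ge2)}$ of the standard normal distribution. The constant $C$ is absolute, so the bound covers all sample sizes, means and dispersions, including the Poisson boundary. The rate is sharp, and no weight function gives a normal limit unless $n\,\PP(X\ge 2)\to\infty$. The previously recommended weights lose an unbounded factor in variance even if they are tuned optimally.
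\end{abstract}

\section{Introduction}

A Stein identity characterizes a distribution by a family of moment equations, indexed by a weight function. Solving the empirical version of such an equation gives a generalized method-of-moments (MM) estimator, called a Stein-MM estimator. \citet{NW} studied this construction for the exponential, inverse Gaussian and negative-binomial (NB) distributions. For the first two, their class contains the maximum likelihood (ML) estimator, whose exact distribution is known. For the NB-distribution it does not. Their Theorems~4.2 and~4.3 give normal limits for a fixed weight and fixed parameters, and the weight is then tuned numerically within one-parameter families, preferably the family $\alpha^x$ of \citet{KK}.

Efficiency at a fixed parameter value is well understood. \citet{Ebner} attain it for continuous distributions by solving the Stein equation for the score and inserting a pilot estimate, and we adopt this two-step idea. \citet{Fischer} develops Stein-MM estimation with fixed weights for general discrete distributions. \citet{ZK} obtain closed-form efficient NB-estimators by correcting $\sqrt n$-consistent ones. Error bounds for the normal approximation of ML estimators are given by \citet{Pinelis} and \citet{AG}, with constants that depend on the underlying distribution. However, NB-models are often fitted to data that are sparse, nearly Poisson, or extremely overdispersed, and these results do not say how large a sample is needed there. We are not aware of an efficient normal approximation that is uniform over the whole NB-family for any estimator, ML included. The present article provides one, with the optimal rate and under a condition that is also necessary.

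Section~\ref{sec2} treats fixed weights. It identifies the optimal one, quantifies the loss of the weights $\alpha^x$, and introduces a tuning-free weight with uniformly bounded loss. Section~\ref{sec3} contains the main result, Theorem~\ref{main}, together with matching lower bounds and a data example. Section~\ref{sec4} concludes, and all proofs are collected in Appendix~\ref{app}.

\section{Stein Estimation with Fixed Weight Functions}\label{sec2}

Let $X,X_1,\ldots,X_n$ be i.i.d.\ according to $\NB(\nu,\pi)$, so that $\PP(X=x)=\binom{\nu+x-1}{x}(1-\pi)^x\pi^\nu$. We parametrize by the mean $\mu>0$ and the dispersion $\kappa=1/\nu\ge0$, where $\kappa=0$ is the Poisson distribution. Put
\[
\pi=\frac1{1+\kappa\mu},\qquad q=1-\pi,\qquad a_\kappa(t)=\frac{t}{1+\kappa t},\qquad \beta=a_\kappa(\mu)=\mu\pi .
\]
Then $\kappa\beta=q$, and the variance is $\sigma^2=\beta/\pi^2$. Bars denote sample means, and $\Delta f(x)=f(x+1)-f(x)$. The Stein identity of \citet{BP} says that $\E[\A f(X)]=0$ whenever $\E|Xf(X)|<\infty$, where $\A=\A_{\mu,\kappa}$ is the operator
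\begin{equation}\label{op}
\A f(x)=xf(x)-\beta(1+\kappa x)f(x+1)=\pi(x-\mu)f(x+1)-x\,\Delta f(x).
\end{equation}
The estimators in (4.3) of \citet{NW} are $\hat\nu_f=1/\hat\kappa_f$ and $\hat\pi_f=1/(1+\hat\kappa_f\oX)$ with
\begin{equation}\label{est}
\hat\kappa_f=\frac{\ol{Xf(X)}-\oX\;\ol{f(X+1)}}{\oX\;\ol{X\Delta f(X)}} .
\end{equation}
We set $\hat\kappa_f=-1$ if the denominator vanishes. Otherwise, \eqref{op} shows that for every $\ko\ge0$,
\begin{equation}\label{key}
\hat\kappa_f-\ko=\frac{\ol{\A_{\oX,\ko}f(X)}}{a_{\ko}(\oX)\;\ol{X\Delta f(X)}} .
\end{equation}
The estimator does not involve $f(0)$, and it is unchanged if $f$ is replaced by an affine transform $c_1f+c_2$ with $c_1\ne0$.

The score for $\kappa$ is
\begin{equation}\label{score}
\psi(x)=\sum_{j=0}^{x-1}a_\kappa(j)-\int_0^\mu a_\kappa(t)\,dt-\beta(x-\mu).
\end{equation}
It is uncorrelated with $X$, so the Cram\'er--Rao variance for $\kappa$ is $1/(nJ)$ with $J=\E[\psi(X)^2]$. In terms of the beta function $B$, the classical series of \citet{Fisher} reads
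\begin{equation}\label{info}
J=\nu^2\beta\sum_{k\ge1}\frac{k}{k+1}\,q^k\,B(k,\nu+1),
\end{equation}
with the limit $J=\mu^2/2$ at $\kappa=0$.

To describe the optimal weight, let $\xi_1,\xi_2$ be independent standard exponential variables. Define $f^*=f^*_{\mu,\kappa}$ by $f^*(0)=0$ and
\begin{equation}\label{fstar}
\Delta f^*(x)=\E\Big[\frac{e^{-\kappa x\xi_1}}{1+\pi r_\kappa}\Big],\qquad
r_\kappa=\frac{1-e^{-\kappa\xi_2}}{e^{\kappa\xi_1}-1},\qquad r_0=\frac{\xi_2}{\xi_1}.
\end{equation}
Thus $f^*$ is increasing and concave. For $\kappa=0$, it is the MM weight $x/2$.

\begin{theorem}\label{fixed}
Let $\E[X^2f(X)^2+X^2f(X+1)^2]<\infty$ and $\E[X\Delta f(X)]\ne0$. Then $\sqrt n(\hat\kappa_f-\kappa)\to\textup{N}(0,v_f)$ in distribution, where
\[
v_f=\frac{\E[(\A f(X))^2]-\E[Xf(X)]^2/\sigma^2}{\beta^2\,\E[X\Delta f(X)]^2}\ \ge\ \frac1J .
\]
Equality holds if and only if $f$ is an affine transform of $f^*$ on $\{1,2,\ldots\}$. Moreover, $\A f^*-\psi$ is a multiple of $x-\mu$, and $J=\beta\,\E[X\Delta f^*(X)]$.
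\end{theorem}

See Appendix~\ref{pf-fixed} for the proof. The normal limit is a compact form of the one in Theorem~4.2 of \citet{NW}. The new part is the optimizer \eqref{fstar}. For the weights recommended there, the variance can be evaluated in one line.

\begin{corollary}\label{kemp}
Let $\kappa>0$, $f(x)=\alpha^x$ with $\alpha\in(0,1)$, and $u=(1-\alpha)/(1-q\alpha)$. Then
\[
v_f=\frac{\kappa^2}{\beta}\Big(\frac{1-qu}{qu}\Big)^2\Big[\frac{1+\nu qu^2}{(1-qu^2)^{\nu+2}}-1\Big],
\qquad \inf_\alpha\, Jv_f\ \ge\ \frac{q\,\kappa\,(1-\pi^\nu)}{16}.
\]
For every fixed $\mu$, the lower bound tends to infinity as $\kappa\to\infty$.
\end{corollary}

This is shown in Appendix~\ref{pf-kemp}. For $(\mu,\nu,\alpha)=(2.5,1,0.751)$, the formula gives $5.095$, in agreement with Table~4 of \citet{NW}, while $1/J\approx5.002$. So the loss is small at such moderate parameters, but no tuning of $\alpha$ keeps it bounded.

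A bounded loss is possible without any tuning. Let $H_x=\sum_{j=1}^x1/j$ and choose $f(x+1)=H_x$. Then $x\Delta f(x)=\one\{x\ge1\}$, and \eqref{est} becomes
\begin{equation}\label{harm}
\hat\kappa_H=\frac1{\oX}\Big(\frac{\ol{XH_X}-\oX\;\ol{H_X}}{\hat p_1}-1\Big),
\end{equation}
where $\hat p_1$ is the proportion of nonzero counts. This is a discrete analogue of the logarithmic estimator of \citet{YC} for the gamma distribution. Its accuracy is governed by
\[
m=n\,\PP(X\ge2),
\]
the expected number of counts that exceed one.

\begin{theorem}\label{pilot}
There is an absolute constant $C$ such that for all $n\ge1$, $\mu>0$, $\kappa\ge0$ and $t>0$,
\[
\PP\big(\sqrt{nJ}\,|\hat\kappa_H-\kappa|>t\big)\le C\,(t^{-4}+m^{-1}).
\]
In particular, $\sup_{\mu,\kappa}Jv_f<\infty$ for the harmonic weight.
\end{theorem}

The proof is given in Appendix~\ref{pf-pilot}.

\section{Stein Estimation with Estimated Weight Function}\label{sec3}

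We now evaluate the optimal weight at the harmonic pilot. For $\oX>0$, define
\begin{equation}\label{two}
\tilde\kappa=\max\{\hat\kappa_H,0\},\qquad \tilde f=f^*_{\oX,\tilde\kappa},\qquad
\hat\kappa^*=\hat\kappa_{\tilde f},\qquad \hat J=a_{\tilde\kappa}(\oX)\,\ol{X\Delta\tilde f(X)} .
\end{equation}
By \eqref{fstar}, $\hat J>0$. For $\oX=0$, put $\hat\kappa^*=-1$ and $\hat J=0$. No integral has to be computed: by Theorem~\ref{fixed}, the recursion
\[
f(x+1)=\frac{xf(x)-\psi(x)}{\beta(1+\kappa x)},\qquad x=0,1,\ldots,
\]
returns $f^*$ up to an additive constant. Hence $\hat\kappa^*$ requires one logarithm and finitely many rational operations.

For a random variable $S$, let $\dK(S)=\sup_t|\PP(S\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $n\ge1$, $\mu>0$ and $\kappa\ge0$,
\[
\dK\big(\sqrt{nJ}\,(\hat\kappa^*-\kappa)\big)\ \le\ \frac{C}{\sqrt{n\,\PP(X\ge2)}} .
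\]
The same bound holds with $\hat J$ in place of $J$.
\end{theorem}

Appendix~\ref{pf-main} contains the proof. It follows that the interval $\hat\kappa^*\pm z/(n\hat J)^{1/2}$ has coverage probability within $2C/\sqrt m$ of $2\Phi(z)-1$, whatever the parameters are. For the two parametrizations in Theorems~4.2 and~4.3 of \citet{NW}, Appendix~\ref{pf-cor} derives the following bounds, again with the Cram\'er--Rao variances.

\begin{corollary}\label{cor}
Let $\hat\nu^*=1/\hat\kappa^*$ and $\hat\pi^*=1/(1+\hat\kappa^*\oX)$, with arbitrary values where these are undefined. There is an absolute constant $C$ such that for all $n\ge 1$ and $\mu,\kappa>0$,
\[
\dK\Big(\frac{\sqrt{nJ}\,(\hat\nu^*-\nu)}{\nu^2}\Big)\le\frac{C\,\nu}{\sqrt{nJ}},\qquad
\dK\Big(\frac{\sqrt n\,(\hat\pi^*-\pi)}{\pi\sqrt{\beta^2/J+\kappa^2\beta}}\Big)\le\frac{C}{\sqrt{\min\{m,n\beta\}}} .
\]
\end{corollary}

The next result shows that the range of validity, the rate and the variance in Theorem~\ref{main} cannot be improved. In it, $(\mu,\kappa)$ may depend on $n\to\infty$.

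\begin{theorem}\label{sharp}
\begin{itemize}
\item[(a)] For every weight $f$, even a data-dependent one, and all constants $c_1,c_2$, we have $\dK(c_1\hat\kappa_f+c_2)\ge\frac12(1-m/n)^n$. Hence $\sqrt{nJ}(\hat\kappa^*-\kappa)\to\textup{N}(0,1)$ if and only if $m\to\infty$.
\item[(b)] Fix $\kappa\ge0$ and $m\ge1$, and choose $\mu$ such that $n\,\PP(X\ge2)=m$. Then $\liminf_n\dK\big(\sqrt{nJ}(\hat\kappa^*-\kappa)\big)\ge1/(14\sqrt m)$.
\item[(c)] If $n\kappa^2J\to\infty$, then the submodels $(\mu,\ \kappa+h/\sqrt{nJ})$ are locally asymptotically normal in $h$ with unit information.
\end{itemize}
\end{theorem}

See Appendix~\ref{pf-sharp} for the proof. The condition in (c) only says that $\kappa$ is many standard errors away from zero. Along every such sequence, $1/(nJ)$ is therefore the H\'ajek--Le Cam efficiency bound, even if $\mu$ is known.

\begin{remark}
Theorem~\ref{main} reaches parameters at which the ordinary MM estimator ($f(x)=x$), the usual pilot for a one-step correction, is inconsistent. That estimator equals $\ol{X(X-1)}/\oX^2-1$ and never exceeds $n-1$. Take $\mu=1$ and $\kappa=2n$. Then the MM estimate is always below $\kappa/2$. But $m$ has order $\log n$ and $n\kappa^2J\to\infty$ by Lemma~\ref{mom}, so $\hat\kappa^*/\kappa\to1$ in probability, and $\hat\kappa^*$ is asymptotically normal and efficient.
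\end{remark}

\begin{example}
The red-mite counts of \citet{BF}, also analyzed by \citet{NW}, take the values $0,\ldots,7$ with frequencies $70,38,17,10,9,3,2,1$. The harmonic weight gives $\hat\kappa_H\approx0.970$. The second step gives $\hat\kappa^*\approx0.976$ with standard error $(n\hat J)^{-1/2}\approx0.259$. Thus $\hat\nu^*\approx1.025$, which agrees with the numerical ML estimate to three decimals. The MM estimate of $\nu$ is $1.167$.
\end{example}

\section{Conclusions}\label{sec4}

With a data-driven weight, the Stein-MM estimator of the NB-dispersion remains in closed form and is efficient uniformly over the whole family. Its normal approximation is controlled by a single quantity, the expected number of counts above one, and the dependence on this quantity is sharp.

Several questions remain. We have not computed a numerical value of $C$, and our results concern distributions rather than expansions of bias or mean squared error. It would also be of interest to find the best worst-case efficiency of a fixed weight, and to extend the uniform bound to NB-regression.

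\appendix
\small
\section{Derivations}\label{app}

Throughout, $a=a_\kappa$, $L=-\log\pi$, $p_1=\PP(X\ge1)=1-e^{-\nu L}$, $p=\PP(X\ge2)$ and $Z=(X-\mu)/\sigma$.

\subsection{Proof of Theorem~\ref{fixed}}\label{pf-fixed}

By \eqref{op}, $\ol{\A_{\oX,\kappa}f}=\ol{\A f}-(a(\oX)-\beta)\,\ol{(1+\kappa X)f(X+1)}$. The last average converges to $\E[Xf(X)]/\beta$, and $a'(\mu)/\beta=\sigma^{-2}$. So the numerator of \eqref{key} at $\ko=\kappa$ is $\ol{g(X)}+o_P(n^{-1/2})$, where
\[
g(x)=\A f(x)-\sigma^{-2}\,\E[Xf(X)]\,(x-\mu).
\]
For $h$ of at most polynomial growth, the Stein identity for $h(x-1)f(x)$ gives
\[
\E[h(X)\A f(X)]=\beta\,\E[(1+\kappa X)f(X+1)\Delta h(X)].
\]
With $h(x)=x$, the right side is $\E[Xf(X)]$. Hence $g$ is the residual of $\A f$ after projection on $X-\mu$, and the normal limit with variance $v_f$ follows. With $h=\psi$, we have $(1+\kappa x)\Delta\psi(x)=\pi(x-\mu)$, so \eqref{op} yields $\E[\psi g]=\E[\psi\,\A f]=\beta\,\E[X\Delta f(X)]$. Therefore
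\begin{equation}\label{vf}
v_f=\E[g^2]/\E[\psi g]^2\ge1/J,
\end{equation}
with equality if and only if $g$ is a multiple of $\psi$. Now $\A1=\pi(x-\mu)$, and $\A f$ determines $f(1),f(2),\ldots$ recursively. So all remaining claims follow once $\A f^*-\psi$ is a multiple of $x-\mu$. This difference has mean zero, so it suffices to show that $\Delta^2\A f^*=\Delta^2\psi$.

For $\kappa=0$, both sides equal $1$. For $\kappa>0$, the variables $\alpha_i=e^{-\kappa\xi_i}$ have density $\nu t^{\nu-1}$ on $(0,1)$, and summing \eqref{fstar} gives $f^*(x)=\E[(1-\alpha_1^x)/(1-q\alpha_1-\pi\alpha_1\alpha_2)]$. Integrating out $\alpha_2$, we get
\[
f^*(x)=\frac{\nu^2}{\pi^{\nu}}\int_0^1(1-\alpha^x)(1-q\alpha)^{\nu-1}K(\alpha)\frac{d\alpha}{\alpha},\qquad
K(\alpha)=\int_0^{\pi\alpha/(1-q\alpha)}\frac{t^{\nu-1}}{1-t}\,dt .
\]
Direct differentiation shows that
\[
\A(\alpha^x)=\alpha(1-q\alpha)^{1-\nu}\,\partial_\alpha\big[\alpha^x(1-q\alpha)^\nu\big],\qquad
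K'(\alpha)=\frac{\pi^\nu\alpha^{\nu-1}}{(1-q\alpha)^{\nu}(1-\alpha)} .
\]
Since $K(0)=0$ and $K$ grows only logarithmically at $1$, integration by parts gives
\begin{align*}
\Delta^2\A f^*(x)&=-\frac{\nu^2}{\pi^\nu}\int_0^1K(\alpha)\,\partial_\alpha\big[(1-\alpha)^2\alpha^x(1-q\alpha)^\nu\big]d\alpha\\
&=\nu^2\int_0^1(1-\alpha)\alpha^{x+\nu-1}d\alpha=a(x+1)-a(x)=\Delta^2\psi(x).
\end{align*}

\subsection{Proof of Corollary~\ref{kemp}}\label{pf-kemp}

We have $\E[\alpha^X]=(1+\kappa\mu(1-\alpha))^{-\nu}=(1-qu)^\nu$. Put $e_u(x)=\alpha^x/\E[\alpha^X]$. By the formula for $\A(\alpha^x)$ above, $\A f$ is a nonzero multiple of $\partial_ue_u$. At $u=0$, this derivative is $-\pi(x-\mu)$. The generating function gives $\E[e_ue_{u'}]=(1-quu')^{-\nu}$, whence
\[
\E[\partial_ue_u\,\partial_{u'}e_{u'}]=\beta\,(1+\nu quu')(1-quu')^{-\nu-2}.
\]
So the residual of $\partial_ue_u$ after projection on $X-\mu$ has variance $\beta[(1+\nu qu^2)(1-qu^2)^{-\nu-2}-1]$. Next, differentiating at fixed $\alpha$ and $\mu$, we find $\E[\psi e_u]=\partial_\kappa\log\E[\alpha^X]=-\nu^2(\log(1-qu)+qu)$. Thus $\E[\psi\,\partial_ue_u]=\nu\beta\,qu/(1-qu)$, and \eqref{vf} gives the formula for $v_f$.

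With $y=qu$, the bracket is at least $(1-y^2)^{-2}-1\ge y^2/(1-y^2)^2$. Hence $v_f\ge\kappa^2/(4\beta)$. By \eqref{info}, and since $1-qt\le2(1-t)$ for $t\le q$,
\begin{equation}\label{Jlow}
J\ge\frac{\nu\beta^2}{2}\int_0^1\frac{(1-t)^\nu}{1-qt}\,dt\ge\frac{\nu\beta^2}4\int_0^q(1-t)^{\nu-1}dt=\frac{\beta^2p_1}{4}.
\end{equation}
Multiplying the two bounds gives the claim. For fixed $\mu$ and $\kappa\to\infty$, we have $q\kappa p_1\sim\log\kappa$.

\subsection{Auxiliary Bounds}\label{aux}

From now on, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute, except that they may depend on an integer moment order. In proving the bounds of Theorems~\ref{pilot} and~\ref{main}, we may assume that $m$ exceeds a large absolute constant. We may also assume $\kappa>0$, since the bounds pass to the weak limit $\kappa\downarrow0$ for fixed $n$ and $\mu$.

We distinguish three regions, each with its own scale $\tau$ for the parameter $\kappa$:
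\[
\begin{array}{lll}
\text{(I)} & \beta\le1,\ q\le\frac12, & \tau=1+\kappa;\\[.5ex]
\text{(II)} & \beta>1, & \tau=1/\beta;\\[.5ex]
\text{(III)} & \beta\le1,\ q>\frac12, & \tau=1/\beta .
\end{array}
\]
In all of them, $\kappa\le\tau$ and $\beta\tau\le3/2$. In (I), $\beta\le\mu\le2\beta$ and $\kappa\mu\le1$. In (III), $\beta\le\nu\le2\beta$.

Let $\varphi(y)=y-1-\log y$. We shall use that
\begin{equation}\label{phi}
(\sqrt y-1)^2\le\varphi(y),\qquad |\log y|\le1+\varphi(y).
\end{equation}
For $y\ge0$, define
\[
\ell(y)=\int_\mu^y(a(t)-\beta)\,dt=\nu^2\varphi\big(\pi(1+\kappa y)\big),\qquad
\rho(y)=\int_{\min\{y,\mu\}}^\mu\log\frac{\beta}{a(t)}\,dt .
\]
From $1-s\le-\log s$, from $a(t)-\beta=\pi(t-\mu)/(1+\kappa t)$, and from $a\le\nu$, respectively, we obtain
\begin{equation}\label{ell}
\frac{\ell(y)}\beta\le\rho(y)\ \ (y\le\mu),\qquad
\frac{\ell(y)}\beta\le\frac{(y-\mu)^2}{\sigma^2}\ \ (y\ge\tfrac\mu2),\qquad
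\frac{\ell(y)}\beta\le\frac{\pi y}{q}\ \ (y\ge\mu).
\end{equation}

\begin{lemma}\label{mom}
Let $k\ge1$ be an integer.
\begin{itemize}
\item[(a)] The $k$th cumulant of $\pi X$ lies in $[0,(k-1)!\,\beta]$. Hence $\E(\pi X)^k\lesssim\beta$ in (I) and (III), and $\E|Z|^k\lesssim1$ in (II).
\item[(b)] In (I), $p\asymp\beta^2\tau\lesssim\beta\asymp p_1$ and $\E[X^k\one\{X\ge2\}]\lesssim p$. In (II) and (III), $p\asymp p_1\asymp\min\{1,\nu L\}\ge\min\{1,\beta\}$.
\item[(c)] $\PP(n\rho(\oX)\ge s)\le e^{-s}$ for $s\ge 0$. In (II) and (III), $\E\rho(X)^k+\E(\ell(X)/\beta)^k\lesssim p$.
\item[(d)] $J\gtrsim p/\tau^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $k$th cumulant of $X$ is $\nu\sum_{j\ge1}j^{k-1}q^j\le(k-1)!\,\nu q/\pi^k$.

(b) Note that $\beta\le\nu L\le\mu$. In (I), this gives $p_1\asymp\beta$ and $\PP(X=2)=e^{-\nu L}\beta^2\tau/2\asymp\beta^2\tau$. For $k\ge2$, the $k$th factorial moment is $\mu^2(1+\kappa)\prod_{j=2}^{k-1}(\mu+j\kappa\mu)\lesssim\beta^2\tau$, which gives the upper bounds. In (II) and (III), $\PP(X=2)/\PP(X=1)=(\beta+q)/2\ge1/4$, so $p\asymp p_1$.

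(c) On $[0,\mu]$, $\rho$ is the Cram\'er transform of $X$, because the exponential tilt with mean $t$ has parameter $\log(a(t)/\beta)$. So the first claim is Chernoff's bound. As $\rho\le\rho(0)=\nu L$, the case $n=1$ gives $\E\rho(X)^k\lesssim\min\{1,\nu L\}$. Now use \eqref{ell}, (a) and (b).

(d) In (I), use the first term $\beta^2/(2+2\kappa)$ of \eqref{info}. Otherwise use \eqref{Jlow}.
\end{proof}

All remainders will be bounded by one random variable $Q$. Call a function $V$, which may depend on $(\mu,\kappa)$, \emph{admissible} if $\E V(X)^2+\E V(X)^4\lesssim p$. Put $S_V=m^{-1/2}\sum_i(V(X_i)-\E V)$. Further, let
\[
\lambda=n\nu,\qquad T=n\oX,\qquad Y=\pi(1+\kappa\oX)=\pi(\lambda+T)/\lambda .
\]
Set $R=\lambda\varphi(Y)$ in (III) and $R=0$ otherwise, and define
\[
Q=1+R+\sum_VS_V^2,\qquad \eps=\sqrt{Q/m},\qquad \Omega=\{Q\le\sqrt m\}.
\]
The sum runs over the fixed finite list of functions that are declared admissible below for the region at hand. The term $R$ is needed because $\oX/\mu$ need not be close to $1$ in (III), even for large $m$. On $\Omega$, $\eps\le m^{-1/4}$ is small.

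\begin{lemma}\label{Q}
We have $\E Q^2\lesssim1$, and hence $\PP(\Omega^c)\lesssim1/m$. There are functions $Q_i$ of $(X_j)_{j\ne i}$ such that $\sum_i\E(Q-Q_i)^2\lesssim1$.
\end{lemma}

\begin{proof}
We treat the terms of $Q$ separately. Write $S_V=\sum_i\eta_i$, where $n\E\eta_i^2\lesssim1$ and $n\E\eta_i^4\lesssim1/m$. Then $\E S_V^4\lesssim1$. The differences $S_V^2-(S_V-\eta_i)^2=2\eta_i(S_V-\eta_i)+\eta_i^2$ have second moments with bounded sum.

Now consider $R$ in (III). If $Y\le1$, then $R\le n\rho(\oX)$ by \eqref{ell}. If $Y>1$, then $R\le\min\{U,U^2/\lambda\}$ with $U=\lambda(Y-1)=\pi(T-n\mu)$. Lemma~\ref{mom}(a) gives $\E U^2\le\lambda$ and $\E U^4\le3\lambda^2+6\lambda$. Thus $\E R^2\lesssim1$, for every sample size. Let $Y_i$ and $R_i$ be obtained by replacing $X_i$ with $0$.

\emph{Case $\lambda\le5$.} We have $|R-R_i|\le\pi X_i+\lambda\log(Y/Y_i)$ and $\sum_i\E(\pi X_i)^2\lesssim\lambda$. If $0<X_i\le T/2$, then $\log(Y/Y_i)\le2X_i/T$, and the squares of these terms sum to at most $4$. At most one index has $X_i>T/2$. To handle it, split the sample into two fixed parts of size at least $n/3$, with statistics $Y',R'$ and $Y'',R''$. Then $Y_i\ge\min\{Y',Y''\}/3$, so \eqref{phi} gives $\lambda\log(Y/Y_i)\lesssim1+R+R'+R''$. This has a bounded second moment.

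\emph{Case $\lambda>5$.} Since $|\varphi'(y)|=|y-1|/y$,
\[
|R-R_i|\le\pi X_i\,|1-1/Y_i|+(\pi X_i)^2/(\lambda Y_i).
\]
Here $T_i=T-X_i\sim\NB(\lambda',\pi)$ with $\lambda'=\lambda-\nu\ge\lambda-2$. Its probability mass function gives
\[
\E\frac1{(T_i+\lambda'-1)(T_i+\lambda'-2)}=\frac{\pi^2}{(\lambda'-1)(\lambda'-2)},
\]
so $\E Y_i^{-2}\le\lambda^2/(\lambda-4)^2$. Also $\E Y_i^{-1}\ge1/\E Y_i\ge1$, and therefore $\E(1-1/Y_i)^2\lesssim1/\lambda$. By independence of $X_i$ and $Y_i$, $\sum_i\E(R-R_i)^2\lesssim n\beta/\lambda\le1$.
\end{proof}

\begin{lemma}\label{good}
Let $\hat\beta=a(\oX)$. On $\Omega$, we have $\ol V=\E V+O(p\eps)$ for each listed $V$, $\ell(\oX)\lesssim\beta p\eps^2$, and $\hat\beta=\beta(1+O(\eps))$. In (I) and (II), also $\oX=\mu(1+O(\eps))$.
\end{lemma}

\begin{proof}
The first claim restates $|S_V|\le\sqrt Q$. In (I) and (II), $p\lesssim\beta$ and $\E Z^4\le3+6/\beta$, so $\sqrt p\,Z$ is admissible. Hence $\ol Z=O(\sqrt p\,\eps)$ and $\oX/\mu-1=\ol Z/\sqrt\beta=O(\eps)$. The other claims follow from \eqref{ell}, and because $\hat\beta/\beta$ lies between $1$ and $\oX/\mu$.

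In (III), $\ell(\oX)=\nu R/n\le\nu p\eps^2$ and $\varphi(Y)\le\eps^2p/\nu\le\eps^2L$. As $\eps^2\le1/2$, \eqref{phi} gives $1/Y\le e/\sqrt\pi$. Using \eqref{phi} again,
\[
\Big|\frac{\hat\beta}{\beta}-1\Big|=\frac\pi q\Big|1-\frac1Y\Big|\le4\pi\sqrt{\varphi(Y)}\,\max\{1,1/Y\}\le4e\,\eps\sqrt{\pi L}\le 4e\,\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{pilot}}\label{pf-pilot}

We show that
\begin{equation}\label{pil}
|\hat\kappa_H-\kappa|\lesssim\tau\eps\quad\text{on }\Omega .
\end{equation}
Lemma~\ref{env} below, whose proof does not use \eqref{pil}, gives $J\asymp p/\tau^2$. So \eqref{pil} means that $\sqrt{nJ}|\hat\kappa_H-\kappa|\lesssim\sqrt Q$ on $\Omega$, and the tail bound follows from Lemma~\ref{Q}. Letting $n\to\infty$ at fixed parameters bounds $Jv_f$, by Theorem~\ref{fixed}.

\emph{Region (I).} We have $\hat\kappa_H=\ol{XH_{X-1}}/(\oX\hat p_1)-\ol{H_X}/\hat p_1$, and $\kappa$ is the same expression in population moments. The function $xH_{x-1}$ vanishes for $x\le1$, so it is admissible with mean $O(p)$. The functions $H_x$ and $\one\{x\ge1\}$ have means $\asymp\beta$ and become admissible after multiplication by $p/\beta$. Thus their sample means, like $\oX$, have relative error $O(\eps)$. The total error is $O(\eps p/\beta^2+\eps)=O(\tau\eps)$.

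In (II) and (III), $\one\{x\ge1\}$ is admissible, so $\hat p_1=p_1(1+O(\eps))$. Let $C_H=\ol{XH_X}-\oX\,\ol{H_X}$. By \eqref{key}, $\hat\kappa_H-\kappa=(\pi C_H/Y-\hat p_1)/(\hat\beta\hat p_1)$. It therefore suffices to prove
\begin{equation}\label{cov}
\pi C_H/Y=p_1+O(p\eps).
\end{equation}
The Stein identity gives the population version $\pi\,\mathrm{Cov}(X,H_X)=p_1$.

\emph{Region (II).} Let $G=\sqrt\beta\,(H_X-H_{\lfloor\mu\rfloor})$, and recall that $\mu\ge\beta>1$ and $\sigma=\mu/\sqrt\beta$. If $X\ge\mu/2$, then $|G|\le2\sqrt\beta(|X-\mu|+1)/\mu\le2|Z|+2$. If $X<\mu/2$, then $\sqrt\beta\le2|Z|$ and
\[
0\le H_{\lfloor\mu\rfloor}-H_X\le1+\int_{\max\{X,1\}}^\mu\frac{dt}t\le2+2\rho(X),
\]
because $\log(\beta/a(t))=\log(1+\beta(\frac1t-\frac1\mu))\ge\frac12(\frac1t-\frac1\mu)$ on $[1,\mu]$. So $G$ has bounded moments of every order. As $p\asymp1$, $G$ and $ZG$ are admissible. Thus $\pi C_H=\ol{ZG}-\ol Z\,\ol G=p_1+O(\eps)$. Together with $Y=1+O(\eps)$, this gives \eqref{cov}.

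\emph{Region (III).} Let $G(x)=H_x-L$, $M=\ol{XG(X)}/\oX$ and $c=\E[XG(X)]/\mu$. Then
\[
\pi C_H/Y=\hat\beta\,(M-\ol G),\qquad p_1=\beta\,(c-\E G).
\]
For $x\ge1$, we have $\log(\pi x)\le G(x)\le1+\log(\pi x)\le\pi x$. For all $x\ge0$, we have $-G(x)\le L$. Also, $H_x\ge\log(x+1)$ and $\nu\le2$ give
\[
-\nu G(x)\le\nu\log(2/\nu)-\nu\log\big(\pi(1+\kappa x)\big)\le3+\rho(x),
\]
by \eqref{phi} and \eqref{ell}. Hence $\E|\nu G|^k\lesssim\beta+\min\{1,\nu L\}\lesssim p$. So $\nu G$ is admissible, and $\beta(\ol G-\E G)=O(p\eps)$. It remains to show that $\beta(M-c)=O(p\eps)$.

By size biasing, $c=\E H_{X^\circ+1}-L$ with $X^\circ\sim\NB(\nu+1,\pi)$. This variable dominates a geometric one, for which the mean of $H$ is $\sum_jq^j/j=L$. So $c\ge0$. Since $\E X^\circ+1\le2/\pi$, Jensen's inequality gives $c\le2$. Consequently, $|\pi x(G(x)-c)|\lesssim(\pi x)^{1/2}+(\pi x)^2$, and $\pi x(G(x)-c)$ is admissible with mean zero. If $\oX\ge\mu/2$, then
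\[
\beta|M-c|=(\mu/\oX)\,\big|\ol{\pi X(G(X)-c)}\big|\lesssim p\eps .
\]
If $\oX<\mu/2$, then $Y\le3/4$, so $\lambda\lesssim R\le Q\le\sqrt m$. The number $N=n\hat p_1$ of nonzero counts satisfies $1\le N\lesssim m$. Convexity of $x\log x$ and $X_i\le T$ give $\log(\pi T/N)\le M\le1+\log(\pi T)$. Moreover, $\pi T=nY\hat\beta\asymp\lambda Y$. Using \eqref{phi},
\[
\lambda|M-c|\lesssim\lambda\log m+\lambda|\log\lambda|+\lambda|\log Y|\lesssim Q\log m\lesssim\sqrt{Qm}=m\eps .
\]
Dividing by $n$ completes the proof of \eqref{cov} and \eqref{pil}.

\subsection{Proof of Theorem~\ref{main}}\label{pf-main}

For $k=1,2,3$ and $\ko\ge0$ with $|\ko-\kappa|\le\tau/4$, write $a_\circ=a_{\ko}$ and $\beta_\circ=a_\circ(\mu)$. Define
\[
\psi_k(x;\ko)=\sum_{j=0}^{x-1}a_\circ(j)^k-\int_0^\mu a_\circ(t)^kdt-\beta_\circ^k(x-\mu),\qquad
\ell_k(y;\ko)=\int_\mu^y\big(a_\circ(t)^k-\beta_\circ^k\big)dt,
\]
and $\Psi_k(\ko)=\ol{\psi_k(X;\ko)}-\ell_k(\oX;\ko)$. Then $\Psi_1(\ko)$ is the sample mean of the score \eqref{score} at the parameter $(\oX,\ko)$. By \eqref{key} and Theorem~\ref{fixed},
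\begin{equation}\label{step}
\hat\kappa^*=\tilde\kappa+\Psi_1(\tilde\kappa)/\hat J .
\end{equation}
By \eqref{pil}, $|\tilde\kappa-\kappa|\lesssim\tau\eps$ on $\Omega$, so $\tilde\kappa$ lies in the range allowed for $\ko$. Since $\partial a_\circ/\partial\ko=-a_\circ^2$, we have $\partial\psi_k/\partial\ko=-k\psi_{k+1}$ and $\Psi_k'=-k\Psi_{k+1}$ for $k=1,2$. The information identity gives $\E\psi_2(X;\kappa)=J$.

\begin{lemma}\label{env}
There is a function $V\ge0$ with $\E V(X)^j\lesssim p$ for all integers $j\ge1$ such that, for all $k$ and $\ko$ as above,
\[
\tau^k|\psi_k(x;\ko)|+\beta\tau^{k+1}a_\circ(x)^k\lesssim V(x),\qquad\text{and}\qquad \tau^k\ell_k(\oX;\ko)\lesssim p\eps^2\ \text{ on }\Omega .
\]
In particular, $J\asymp p/\tau^2$.
\end{lemma}

\begin{proof}
In (I), $1+\ko\asymp\tau$. So $\tau a_\circ(j)\lesssim j$ for integers $j\ge0$, while $a_\circ(t)\le t$ for real $t\ge 0$. Since $\tau\mu\asymp p/\beta\lesssim1$, the first bound holds with
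\[
V(x)=x^4\one\{x\ge2\}+(p/\beta)\,x+p .
\]
As $0\le a_\circ'\le1$, we also get $\tau^k\ell_k(\oX;\ko)\lesssim\tau^k\mu^{k-1}(\oX-\mu)^2\lesssim\tau\beta^2\eps^2\asymp p\eps^2$.

In (II), put $b(y)=1+y/\mu$, and in (III), put $b(y)=1$. From $1/a_\circ=1/a+\ko-\kappa$, we see that $a_\circ(t)\le2a(t)$ whenever $a(t)\le2\beta$. This covers all $t$ in (III) and $t\le\mu$ in (II). For $t>\mu$, we have $a_\circ(t)\le\beta_\circ t/\mu\le 2\beta t/\mu$. So for $0<t\le\max\{y,\mu\}$,
\[
a_\circ(t)\lesssim b(y)\min\{a(t),\beta\},\qquad
|a_\circ(t)-\beta_\circ|=a_\circ(t)\beta_\circ\Big|\frac1\mu-\frac1t\Big|\lesssim b(y)\,|a(t)-\beta| .
\]
It follows that $0\le\ell_k(y;\ko)\lesssim b(y)^k\beta^{k-1}\ell(y)$, and Lemma~\ref{good} gives the second bound. Since $a_\circ$ is increasing, comparing the sum with the integral yields $|\psi_k(x;\ko)-\ell_k(x;\ko)|\le a_\circ(x)^k$. So the first bound holds with
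\[
V(x)=b(x)^3\big(\one\{x\ge1\}+\ell(x)/\beta\big).
\]
In each region, Lemma~\ref{mom} gives the moment bounds, where $b(X)\le2+|Z|$ is used in (II). Finally, $\tau^2J\lesssim\E V^2\lesssim p$, and the reverse bound is Lemma~\ref{mom}(d).
\end{proof}

\emph{Step 1: the numerator of \eqref{step}.} The functions $V$, $\tau\psi$ and $\tau^2\psi_2(\cdot\,;\kappa)$ are admissible. On $\Omega$, therefore, $\ol V\lesssim p$, $\ol\psi=O(J\tau\eps)$, and
\[
\Psi_1(\kappa)=\ol\psi+O(J\tau\eps^2),\qquad \Psi_2(\kappa)=J(1+O(\eps)),\qquad \Psi_3(\ko)=O(J/\tau).
\]
Taylor's formula gives
\begin{equation}\label{num}
\Psi_1(\tilde\kappa)=\ol\psi-J(\tilde\kappa-\kappa)+O(J\tau\eps^2).
\end{equation}

\emph{Step 2: the denominator of \eqref{step}.} We show that
\begin{equation}\label{den}
\hat J=J(1+O(\eps))\quad\text{on }\Omega .
\end{equation}
For $s\in(0,1]$, let $w(x;s,\kappa)=x\,\E[e^{-\kappa x\xi_1}/(1+sr_\kappa)]$, so that $0\le w\le a_\kappa(x)$. Put $\tilde\pi=1/(1+\tilde\kappa\oX)$ and $\tilde\beta=\tilde\pi\oX$. Then $\hat J=\tilde\beta\,\ol{w(X;\tilde\pi,\tilde\kappa)}$. Since $1/\tilde\beta=1/\hat\beta+\tilde\kappa-\kappa$ and $\beta\tau\lesssim1$, we have $\tilde\beta=\beta(1+O(\eps))$. By Lemma~\ref{env}, $\beta\tau^2w(\cdot\,;\pi,\kappa)$ is admissible. So Theorem~\ref{fixed} gives
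\[
\ol{w(X;\pi,\kappa)}=(J/\beta)(1+O(\eps)).
\]
It remains to show that changing either parameter of $w$ alters this average by $O(\eps J/\beta)$.

For the change in $\kappa$, let $\chi(z)=z/(e^z-1)$, so that $0\le1-\chi(z)\le\min\{z,1\}$. Then
\[
|\partial_\kappa\log r_\kappa|=\big|\nu\chi(\kappa\xi_2)-\nu\chi(\kappa\xi_1)-\xi_1\big|\le\xi_1+\min\{\xi_2,\nu\}.
\]
For $x\ge1$, all $s$ and all $\kappa>0$, this implies
\[
|\partial_\kappa w|\le\frac{x(x+1)}{(1+\kappa x)^2}+\frac{x\min\{1,\nu\}}{1+\kappa x}\le4a_\kappa(x)^2 .
\]
Also, $w$ is continuous at $\kappa=0$. By Lemma~\ref{env}, $|w(x;\tilde\pi,\tilde\kappa)-w(x;\tilde\pi,\kappa)|\lesssim\eps V(x)/(\beta\tau^2)$, whose sample mean is $O(\eps J/\beta)$.

For the change in $s$, note that $w(x;\tilde\pi,\kappa)/w(x;\pi,\kappa)$ lies between $1$ and $\pi/\tilde\pi$ for $x\ge1$. This settles (I) and (II), where $\tilde\pi/\pi=(\tilde\beta/\beta)(\mu/\oX)=1+O(\eps)$. In (III), we use $|\partial_t(1+t^2r)^{-1}|\le\sqrt r$ and $r_\kappa\le1/(\kappa\xi_1)$ to get
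\[
|w(x;\tilde\pi,\kappa)-w(x;\pi,\kappa)|\le\frac{x\,\Gamma(1/2)}{\sqrt{\kappa(1+\kappa x)}}\,|\sqrt{\tilde\pi}-\sqrt\pi|\le2\nu\sqrt x\,|\sqrt{\tilde\pi}-\sqrt\pi| .
\]
By the Cauchy--Schwarz inequality, $\ol{X^{1/2}}\le(\hat p_1\oX)^{1/2}$. Since $\pi\oX=Y\hat\beta$, the sample mean of the last bound is at most
\[
2\nu\sqrt{\hat p_1}\,\big|\tilde\beta^{1/2}-(Y\hat\beta)^{1/2}\big|\lesssim\beta\sqrt p\,\big(\sqrt\beta\,\eps+\sqrt{\nu\varphi(Y)}\big)\lesssim\beta p\,\eps\asymp\eps J/\beta .
\]
Here we used \eqref{phi}, $\beta\lesssim p$, and $\nu\varphi(Y)=R/n\le p\eps^2$. This proves \eqref{den}.

\emph{Step 3: normal approximation.} By \eqref{step}--\eqref{den}, on $\Omega$,
\begin{equation}\label{lin}
\hat\kappa^*-\kappa=\ol\psi/J+O(\tau\eps^2).
\end{equation}
Let $W=\sum_ig_i$ with $g_i=\psi(X_i)/\sqrt{nJ}$. We have $\tau\sqrt{nJ}\asymp\sqrt m$ and $|W|\lesssim\sqrt Q$. So on $\Omega$, both statistics in Theorem~\ref{main} lie between $W-C_1Q/\sqrt m$ and $W+C_1Q/\sqrt m$, with an absolute constant $C_1$. Bracketing a statistic by quadratic remainders in this way is a device of \citet{PM}.

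Theorem~2.1 of \citet{CS} implies the following. Let $X_1,\ldots,X_n$ be independent and $W=\sum_ig_i$, where $g_i$ is a centered function of $X_i$ and $\sum_i\E g_i^2=1$. Let $D$ be a function of all the $X_j$, and $D_i$ a function of $(X_j)_{j\ne i}$. Then
\[
\dK(W+D)\le6.1\sum_i\E|g_i|^3+\E|WD|+\sum_i\E|g_i(D-D_i)| .
\]
By the Cauchy--Schwarz inequality, the right side is at most
\begin{equation}\label{CS}
6.1\Big(\sum_i\E g_i^4\Big)^{1/2}+(\E D^2)^{1/2}+\Big(\sum_i\E(D-D_i)^2\Big)^{1/2}.
\end{equation}
Lemma~\ref{env} gives $\sum_i\E g_i^4\lesssim1/m$. Take $D=\pm C_1Q/\sqrt m$ and $D_i=\pm C_1Q_i/\sqrt m$. By Lemma~\ref{Q}, \eqref{CS} is $O(m^{-1/2})$ for both signs. Adding $\PP(\Omega^c)\lesssim1/m$ proves Theorem~\ref{main}.

\subsection{Proof of Corollary~\ref{cor}}\label{pf-cor}

For any random variable $S$ and any $\eta>0$,
\begin{equation}\label{rec}
\dK\big(S/(1+\eta S)\big)\lesssim\dK(S)+\eta .
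\end{equation}
Indeed, for $|t|\le1/(2\eta)$, the events $\{S/(1+\eta S)\le t\}$ and $\{S\le t/(1-\eta t)\}$ agree on $\{S>-1/\eta\}$. Furthermore, $|\Phi(t/(1-\eta t))-\Phi(t)|\le2\eta t^2\,\Phi'(2t/3)\lesssim\eta$. The exceptional event and the remaining $t$ are covered by $\Phi(-1/(2\eta))\lesssim\eta$ and monotonicity.

If $S=(\hat\theta-\theta)/s$ with $\theta>0$ and $\eta=s/\theta$, then $S/(1+\eta S)=-\theta^2(1/\hat\theta-1/\theta)/s$. The choice $\theta=\kappa$ and $s=(nJ)^{-1/2}$ gives the first claim, because $n\kappa^2J\le n\tau^2J\lesssim m$.

For the second claim, take $\theta=1+\kappa\mu$, $\hat\theta=1+\hat\kappa^*\oX$ and $s^2=(\mu^2/J+\kappa^2\sigma^2)/n$. We may assume that $m'=\min\{m,n\beta\}$ is large. Since $\E Z^4/n\lesssim1/m'$, the moment bounds of Lemma~\ref{Q} also hold for $Q'=Q+n\ol Z^2$. By \eqref{lin} and $s\gtrsim\mu\tau/\sqrt m$, on $\Omega$,
\[
\frac{\hat\theta-\theta}{s}=\frac{\mu\ol\psi/J+\kappa(\oX-\mu)}{s}+O\Big(\frac{Q'}{\sqrt{m'}}\Big).
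\]
The linear term has variance $1$, and the fourth moments of its summands add up to $O(1/m')$. As in Step~3, \eqref{CS} gives $\dK((\hat\theta-\theta)/s)\lesssim1/\sqrt{m'}$. Finally, $\eta^2=\pi^2s^2=(\beta^2/J+q^2/\beta)/n\lesssim1/m'$, and \eqref{rec} applies.

\subsection{Proof of Theorem~\ref{sharp}}\label{pf-sharp}

(a) If all counts are $0$ or $1$, the numerator of \eqref{est} is $-\oX^2\Delta f(1)$ and the denominator is $\oX^2\Delta f(1)$. So $\hat\kappa_f$ has an atom of mass at least $(1-m/n)^n$ at $-1$, and $\dK$ is at least half of this mass. The mass stays away from zero along any subsequence on which $m$ is bounded. Sufficiency of $m\to\infty$ is Theorem~\ref{main}.

(b) Here $\mu\to0$, $n\mu^2(1+\kappa)/2\to m$, and $nJ\to m/(1+\kappa)^2$ by \eqref{info}. With probability tending to one, no count exceeds $2$. Let $h_1$ and $h_2$ be the relative frequencies of the values $1$ and $2$. Then $nh_2$ converges in distribution to a Poisson variable $N$ with mean $m$, while $h_1/\mu\to1$ and $\oX/\mu\to1$ in probability. After an affine transformation, $\tilde f(1)=0$, $\tilde f(2)=1$ and $\tilde f(3)=1+\vartheta$, where $0<\vartheta\le1$ by concavity. On the event just mentioned,
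\[
\hat\kappa^*=\frac{2h_2-\oX\,(h_1+(1+\vartheta)h_2)}{\oX\,(h_1+2\vartheta h_2)}=(1+\kappa)\frac{nh_2}{m}-1+o_P(1).
\]
So $\sqrt{nJ}(\hat\kappa^*-\kappa)\to(N-m)/\sqrt m$ in distribution. By Chebyshev's inequality, $N$ puts mass at least $3/4$ on at most $5\sqrt m$ integers. Hence the limit has $\dK\ge3/(40\sqrt m)$. The claim follows because $\dK$ is lower semicontinuous under weak convergence.

(c) Since $n\kappa^2J\lesssim m$, we have $m\to\infty$. Fix $h$ and let $\delta=h/\sqrt{nJ}$. Eventually $\kappa+\delta>0$ and $|\delta|\le\tau/4$. By Taylor's formula and Lemma~\ref{env}, the log-likelihood ratio of $(\mu,\kappa+\delta)$ to $(\mu,\kappa)$ is
\[
n\delta\,\ol\psi-\tfrac12n\delta^2\,\ol{\psi_2(X;\kappa)}+O\big(n|\delta|^3\,\ol V/\tau^3\big)=hW-\tfrac12h^2+O_P(m^{-1/2}).
\]
Finally, $W\to\textup{N}(0,1)$ by \eqref{CS} with $D=D_i=0$.

\end{document}
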